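# Size, Shape and Bandwidth of Stable Motion Detectors under Rough Optic Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Cells in primary visual cortex resemble wavelets: their receptive fields shrink almost in proportion to their preferred wavelength. Neurons that learn irreducible representations of translations acquire plane waves instead. We show that the roughness of optic flow can account for this difference. We consider a Hassenstein-Reichardt detector that maximizes the power of its motion signal, and we give a local rule for this objective. The detector sees white textures through a Lorentzian low-pass filter with corner frequency $k$. The textures move under a stationary flow with uncorrelated components and power spectrum $(1+|q|^2)^{-1-h}$, where $-1<h<1$. In the continuum limit and for large $k$, we prove that *every* stable state of the objective is localized. Its radius is of order $1/k$ for $h<0$, $\sqrt{\log k}/k$ for $h=0$, and $k^{-1/(1+h)}$ for $h>0$. For $h\ge0$ it is asymptotically an oriented quadrature pair whose envelope solves a Choquard equation and is not Gaussian. For scale-invariant flow, $h=0$, the limiting envelope is unique and the relative bandwidth is $(1+o(1))/\sqrt{2\log k}$. We do not prove that learning converges to a stable state.

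## 1 Introduction

An animal moving through a cluttered scene sees image velocities that vary at every spatial scale. A neuron that measures these velocities faces a conflict. It needs many cycles of its preferred frequency to be sharply tuned, and it needs a small receptive field to see a single velocity. Primary visual cortex (V1) makes a similar compromise at all frequencies. In the macaque, the median bandwidth is about 1.4 octaves and narrows only slowly as the preferred frequency increases [6]. A theory of transformation learning should explain this scaling.

Cohen and Welling [5] represented commuting transformations by rotations in 2D irreducible subspaces. Genkin et al. [11] derived neural circuits that learn these subspaces from the mean bivector of consecutive frames or from the covariance of frame differences. For translations the resulting filters are Fourier pairs, which cover the whole image. The analytical theory of slow features under rigid transformations also gives delocalized filters [23].

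Localized filters do appear in models trained on natural or deforming videos [2, 8, 10]. These findings are numerical, and the patch size or the multiscale pyramid is set by the designer. For static images, localization has been traced to non-Gaussian statistics [13, 18], and wavelet scaling to the scale invariance of images [7, 15]. The conflict between tuning and deformation is familiar from phase-based motion estimation [9], adaptive stereo windows [14] and scattering transforms [19]. To our knowledge, these works do not derive the size and shape of an unconstrained filter from the spatial spectrum of motion.

Here we give such a derivation. We keep the detector of [11] and replace the commutative group by rough, non-commuting flows. We impose no window, carrier wave or sparsity penalty. We determine the order of the receptive field size at every stable state, and therefore at every local optimum. The answer changes at the scale-invariant flow spectrum $1/|q|^2$. At that spectrum we obtain the leading constant of the bandwidth and a unique limiting envelope. The main step is an inequality that turns stability into spatial localization without requiring the state to be close to the global optimum.

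## 2 Setup

Let $\tau$ be a Gaussian white-noise texture on $\mathbb R^2$, moved by an independent flow field $w$:

$$\dot\tau=X_w\tau,\qquad X_w:=-w\cdot\nabla-\tfrac12\operatorname{div}w.$$

The operator $X_w$ is anti-symmetric, so the transformations are orthogonal, as in [11]. The neuron receives

$$x=g\tau,\qquad \dot x=gX_w\tau,\qquad g:=(k^2-\nabla^2)^{-1/2}.$$

The parameter $k$ selects the neuron's frequency channel. Given the flow, the mean bivector $\dot xx^\top-x\dot x^\top$ equals $2B(w)$, where $B(w):=gX_wg$.

We combine the detector's two weight vectors into $\varphi=u+iv$. Its linear response is $z=\varphi^\top x$, and its output is $y=\operatorname{Im}(\bar z\dot z)$. The *receptive field*, as measured on the stimulus, is $\psi=g\varphi$. Averaging the output over textures gives the motion signal

$$\omega(w):=\mathbb E[y\mid w]=i\varphi^*B(w)\varphi=\int w\cdot j,\qquad j:=\operatorname{Im}(\bar\psi\nabla\psi).\tag{1}$$

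We assume that the flow has mean zero and Matérn covariance:

$$\mathbb E[w(r)w(r')^\top]=\kappa(|r-r'|)\,\mathbf I,\qquad \hat\kappa(q)\propto(1+|q|^2)^{-1-h},\qquad -1<h<1.\tag{2}$$

The unit of length is the correlation length of the flow, and smaller $h$ means rougher flow. The flow need not be Gaussian. For example, $h=1/2$ gives $\kappa(t)\propto e^{-t}$, the covariance of independently translating cells of a Poisson line mosaic. The case $h=0$ has equal velocity variance in every fine octave. It is of particular interest because motion parallax is a function of depth, and range images are approximately scale invariant [12].

The mean signal, which is maximized in [11], is zero here. We maximize its power $\mathbb E\,\omega(w)^2$ subject to $\|\varphi\|=1$. Equivalently, we maximize

$$F(\psi):=\frac{S(\psi)}{N(\psi)^2},\qquad S(\psi):=\iint\kappa(|r-r'|)\,j(r)\cdot j(r'),\qquad N(\psi):=k^2\|\psi\|^2+\|\nabla\psi\|^2\tag{3}$$

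over nonzero $\psi\in H^1(\mathbb R^2;\mathbb C)$. Unmarked norms are $L^2$ norms. A physical neuron has finitely many inputs and sees a flow that is smooth at the finest scales. Our theorems concern the continuum objective (3), in which both cutoffs have been removed.

We call $\psi$ *stable* if, for every $f\in H^1$, the function $t\mapsto F(\psi+tf)$ has zero first derivative and nonpositive second derivative at $t=0$. Every local maximum is stable.

## 3 Stable receptive fields

Normalize $\|\psi\|=1$ and put $\rho=|\psi|^2$. The *radius* $\operatorname{rad}\psi$ is the smallest radius of a disc that carries half of the mass of $\rho$. The *preferred frequency* and the *bandwidth* are

$$\xi:=\int j,\qquad \sigma:=\|(\nabla-i\xi)\psi\|.$$

These are the mean and the root-mean-square spread of the spectral distribution $|\hat\psi|^2$.

### 3.1 Size

The amplitude of the flow does not affect stability. We choose it so that $-t\kappa'(t)\sim t^{2h}$ as $t\to0$ (Appendix A). Let $\ell=\ell(k)$ be the unique solution of

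$$(k\ell)^2=\frac{\kappa(\ell)}{\ell^{2h}}.\tag{4}$$

The right side compares the velocity variance at all scales above $\ell$ with the variance per logarithmic unit of scale at $\ell$. As $k\to\infty$,

$$\ell\asymp\frac1k\quad(h<0),\qquad \ell\sim\frac{\sqrt{\log k}}{k}\quad(h=0),\qquad \ell\asymp k^{-1/(1+h)}\quad(h>0).$$

**Theorem 1.** *Fix $-1<h<1$. Stable receptive fields exist for every $k>0$. There are positive constants $k_0,c,C$, depending only on $h$, such that for $k\ge k_0$ every stable $\psi$ satisfies*

$$c\ell\le\operatorname{rad}\psi\le C\ell,\qquad \frac c\ell\le\sigma\le\frac C\ell,\qquad ck\le\|\nabla\psi\|\le Ck.$$

Thus the number of cycles in the receptive field is bounded for $h<0$. It grows like $\sqrt{\log k}$ for $h=0$ and like a power of $k$ for $h>0$.

For comparison, rigid translation corresponds to constant $\kappa$. Then $F\propto|\xi|^2/(k^2+|\xi|^2+\sigma^2)^2$, which favors $\sigma\to0$ and gives the Fourier pairs of [11].

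### 3.2 Shape

For $h\ge0$ the receptive field separates into a carrier and an envelope. Define

$$a_\psi(r):=\ell\,e^{-i\ell\xi\cdot r}\psi(\ell r),\qquad W(r):=\int_1^{|r|}t^{2h-1}\,dt.$$

**Theorem 2.** *Fix $0\le h<1$, and consider any sequence of stable receptive fields with $k\to\infty$.*

*(a) $|\xi|/k\to1$.*

*(b) After translations, multiplication by constant phases and passage to a subsequence, $a_\psi$ converges in $L^2$ to a positive solution of*

$$-\nabla^2a+2(W*a^2)\,a=\lambda a,\qquad \|a\|=1,\tag{5}$$

*for some $\lambda\in\mathbb R$. The limit is not a Gaussian.*

*(c) For large $k$, the neuron reports the local mean velocity along $\xi$:*

$$\mathbb E\Big(\omega(w)-\xi\cdot\int\rho\,w\Big)^2\le\frac{C}{(k\ell)^3}\,\mathbb E\,\omega(w)^2 .$$

The real and imaginary parts of $\psi$ therefore form, asymptotically, an oriented quadrature pair with a common envelope. Equation (5) is a Choquard equation, of the kind that describes a self-trapped electron [16].

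### 3.3 Scale-invariant flow

**Theorem 3.** *Let $h=0$. As $k\to\infty$, uniformly over stable receptive fields,*

$$\frac{\sigma}{|\xi|}=\frac{1+o(1)}{\sqrt{2\log k}}.\tag{6}$$

*Up to translation, the limit in Theorem 2(b) is the same radially symmetric function for every sequence.*

In this regime all stable detectors in a channel are asymptotically copies of one filter, differing in position, orientation and phase. The proofs are in Appendices A–C.

## 4 Biological algorithm

The objective is related to PCA of the outer products $\dot xx^\top$, which was used in [1] with a separate weight for each pair of pixels. Our detector needs two weights per pixel.

Let $x'$ be an unrelated frame, distributed like $x$, and put $z'=\varphi^\top x'$ and $y'=\operatorname{Im}(\bar z'\dot z)$. The update is

$$\varphi\leftarrow\varphi+\eta\left[\,i\,(yz-y'z')\,\dot x-(y^2-y'^2)\,\varphi\,\right].\tag{7}$$

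This is a cross-power update [11] gated by the neuron's own output, with a correction for chance coincidences and an Oja-type decay [20]. Each synapse uses only its weight, its input $\dot x_i$ and signals of the postsynaptic cell.

**Lemma 1.** *Suppose that, given $w$, the pair $(x,\dot x)$ is a finite-dimensional centered Gaussian vector. Suppose that the covariance of $x$ does not depend on $w$, that $B(w)=\mathbb E[\dot xx^\top\mid w]$ is anti-symmetric, and that $\mathbb E\|\dot x\|^2<\infty$. For $\|\varphi\|=1$, the mean of the bracket in (7) is $3/8$ times the spherical gradient of $\mathbb E\,\omega(w)^2$.*

The proof is in Appendix D. In the continuum limit, stable receptive fields are thus the equilibria of the averaged rule that are not linearly unstable.

## 5 Predictions

The theory relates two measurable exponents. If the flow spectrum falls as $|q|^{-\alpha}$ with $2<\alpha<4$, receptive field size should fall as $k^{-2/\alpha}$. If $0<\alpha\le2$, it should fall as $1/k$, up to the factor $\sqrt{\log k}$ at $\alpha=2$. Smoother motion should therefore produce narrower tuning at high frequencies, even when the statistics of individual frames are unchanged.

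As an illustration, we drop the $o(1)$ in (6) and convert to full width at half amplitude as if the envelope were Gaussian. This gives about 1.8, 1.2 and 0.9 octaves for $k=10$, $10^2$ and $10^3$. Both the range and the slow narrowing resemble V1 [6]. These numbers are not rigorous estimates, because the corrections to (6) may decay very slowly.

## 6 Conclusion

We have shown that, in this model, the roughness of motion determines the size of every stable motion detector in a high-frequency channel. Scale-invariant flow gives nearly self-similar quadrature pairs with an explicit bandwidth, although each frame is Gaussian and contains no edges.

The results use the Lorentzian filter $g$ and the covariance (2). Other filters, incompressible flows, uniqueness of the envelope for $h>0$, and convergence of the online rule remain open.

## A Existence and consequences of stability

Throughout the appendices, $s:=1+h\in(0,2)$.

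**The kernel.** Writing $(1+|q|^2)^{-s}$ as a mixture of Gaussians gives $\kappa(t)\propto\int_0^\infty u^{h-1}e^{-u-t^2/(4u)}du$. Differentiating and rescaling $u$,

$$\tilde\kappa(t):=-t\kappa'(t)=t^{2h}\vartheta(t),\qquad \vartheta(t)\propto\int_0^\infty u^{h-2}e^{-t^2u-1/(4u)}du.$$

Since $h<1$, we can normalize $\vartheta(0)=1$. The function $\vartheta$ is continuous, positive and decreasing, and it decays exponentially. Hence $\kappa(t)=\int_t^\infty u^{2h-1}\vartheta(u)\,du$ is positive and decreasing. For $h=0$, we have $\kappa(t)\sim\log(1/t)$ as $t\to0$. For $0<R\le1$,

$$M(R)^2:=\frac{\kappa(R)}{R^{2h}}\asymp\begin{cases}1,&h<0,\\ \log(2/R),&h=0,\\ R^{-2h},&h>0.\end{cases}\tag{8}$$

Equation (4) reads $k\ell=M(\ell)$.

**Notation.** Let $\langle U,V\rangle_\kappa=\int U\cdot(\kappa*V)$. The associated norm is a constant multiple of the $H^{-s}$ norm, and $S=\|j\|_\kappa^2$. Put

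$$j(f,f'):=\tfrac12\operatorname{Im}(\bar f\,\nabla f'+\bar f'\,\nabla f),\qquad j(f):=j(f,f).$$

We use the same two-argument notation for the real bilinear forms of other quadratic forms. For $p<2$ close to 2, we have $L^p\subset H^{-s}$. By Hölder's inequality there is then $m\in(2,\infty)$ with

$$\|\bar f\,\nabla f'\|_{H^{-s}}\le C\|f\|_{L^m}\|\nabla f'\|.\tag{9}$$

So $S$ is a continuous quartic form on $H^1$.

**Lemma 2.** *$F$ attains its maximum.*

*Proof.* Let $N(\psi_i)=1$ and $S(\psi_i)\to S_*:=\sup F>0$. By (9), $\psi_i$ does not tend to zero in $L^m$. Lions' lemma [17] says that a bounded sequence in $H^1$ with this property has, after translations, a subsequence with a nonzero weak limit $\psi$. Put $\chi_i=\psi_i-\psi$.

Since $\chi_i\to0$ in $L^2_{\rm loc}$, the sequence $j(\chi_i)$ tends weakly to zero in $H^{-s}$. Also $j(\psi,\chi_i)\to0$ strongly in $H^{-s}$. For $\psi\in C_c^\infty$ this is Rellich's theorem, and the general case follows from (9) by density. With $t=N(\psi)\in(0,1]$, we get

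$$S_*=S(\psi)+\lim S(\chi_i)\le S_*\big(t^2+(1-t)^2\big).$$

Hence $t=1$, the convergence is strong, and $\psi$ is a maximizer. ∎

From now on $\psi$ is stable and $\|\psi\|=1$. For real $\theta$,

$$j(\psi,\theta\psi)=\theta j,\qquad j(\psi,i\theta\psi)=\tfrac12\rho\nabla\theta.\tag{10}$$

We have $S>0$. Otherwise $S(\psi+tf)=4t^2\|j(\psi,f)\|_\kappa^2+O(t^3)$, and a suitable $f=i\theta\psi$ would contradict stability. Define

$$E:=\|\nabla\psi\|^2,\qquad \beta:=\frac N{2S},\qquad A:=\beta\,\kappa*j,\qquad T(f):=N(f)-2\int A\cdot j(f).$$

Then $N=k^2+E$ and $\int A\cdot j=N/2$. We also use the probability density $\varepsilon:=(k^2\rho+|\nabla\psi|^2)/N$.

The next lemma combines three standard devices: the IMS localization formula, Agmon's decay argument and Pohozaev's dilation identity.

**Lemma 3.** *The field $\psi$ is a Schwartz function, and $T(\psi,f)=0$ and $T(f)\ge0$ for all $f\in H^1$. For smooth real $\theta$ with bounded derivatives,*

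$$2\int\theta\,A\cdot j=N\int\theta\varepsilon-\tfrac12\int\rho\,\nabla^2\theta,\qquad \xi=\int\rho A.\tag{11}$$

*After a translation of $\psi$,*

$$\|r_1j\|_\kappa^2,\ \|r_2j\|_\kappa^2\le\frac1{4\beta},\qquad \beta\|\rho\|_\kappa^2\le1.\tag{12}$$

*If $\nu$ is the probability measure proportional to $|\hat j(q)|^2\hat\kappa(q)\,dq$, then*

$$\frac{2k^2}N=s\int\frac{|q|^2}{1+|q|^2}\,d\nu,\qquad E-k^2=\beta\int j\cdot(\tilde\kappa*j).\tag{13}$$

*Proof.* Expand $S(\psi+tf)-(S/N^2)N(\psi+tf)^2$ in $t$. The vanishing of the linear term says that

$$\langle j,j(\psi,f)\rangle_\kappa=(S/N)\,N(\psi,f),$$

which is $T(\psi,f)=0$. Using this relation, the coefficient of $t^2$ is $4\|j(\psi,f)^\perp\|_\kappa^2-T(f)/\beta$. Here $\perp$ denotes the component that is $\kappa$-orthogonal to $j$. Therefore

$$T(f)\ge4\beta\,\|j(\psi,f)^\perp\|_\kappa^2.\tag{14}$$

For bounded real Lipschitz $\theta$, the product rule gives

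$$T(i\theta\psi)=T(\theta\psi)=T(\psi,\theta^2\psi)+\int|\nabla\theta|^2\rho=\int|\nabla\theta|^2\rho.\tag{15}$$

*Regularity.* The equation $T(\psi,\cdot)=0$ reads

$$(k^2-\nabla^2)\psi=-i\big(A\cdot\nabla\psi+\operatorname{div}(A\psi)\big).$$

In the plane, $H^{t_1}\cdot H^{t_2}\subset H^{t_3}$ when $t_1+t_2>0$ and $t_3<\min(t_1,t_2,t_1+t_2-1)$ [22]. Suppose $\psi\in H^t$ with $t\ge1$. Up to arbitrarily small losses in the exponents, we obtain $j\in H^{t-1}$ and $A\in H^{t-1+2s}$, so the right side of the equation lies in $H^{t-2+\min(2s,1)}$. Hence $\psi\in H^{t+\min(s,1/2)}$. By iteration, $\psi$ and $A$ lie in every $H^t$. In particular, $A\to0$ at infinity.

*Decay.* It follows that $T(\theta\psi)\ge\frac12N(\theta\psi)$ when $\theta$ vanishes on a sufficiently large disc. Take $\theta=\chi\,e^{\min(k|r|/2,L)}$, where the smooth cutoff $\chi$ vanishes on that disc and equals 1 near infinity. Outside a fixed compact set, $|\nabla\theta|^2\le k^2\theta^2/4$. So (15) bounds $N(\theta\psi)$ independently of $L$, and $e^{k|r|/2}\psi\in L^2$. Together with the regularity, this shows that $\psi$ is Schwartz. Equation (15) now extends to linear $\theta$.

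*Identities.* Equation (11) is $T(\psi,f)=0$ for $f=\theta\psi$ and for $f=ir_1\psi,\ ir_2\psi$.

Next, use $f=r_1\psi$ in (14). By (10) and (15), $4\beta\|(r_1-c_1)j\|_\kappa^2\le1$ for a constant $c_1$. The same holds for $r_2$, and we move $(c_1,c_2)$ to the origin.

Choose a unit vector $e\perp\xi$. By (11), $\langle\rho e,j\rangle_\kappa=e\cdot\xi/\beta=0$. Using $f=i(e\cdot r)\psi$ in (14) then gives $\beta\|\rho\|_\kappa^2\le1$.

Finally, let $\psi_t(r)=t\psi(tr)$. Then $N(\psi_t)=k^2+t^2E$, and

$$S(\psi_t)=t^2\iint\kappa(|r-r'|/t)\,j(r)\cdot j(r')=t^4S\int\frac{\hat\kappa(tq)}{\hat\kappa(q)}\,d\nu.$$

Stationarity requires the derivative of $S(\psi_t)$ at $t=1$ to equal $4ES/N$. The two expressions give the two parts of (13). ∎

## B Proof of Theorem 1

Existence is Lemma 2. In the rest of the proof, $k$ is large, $\psi$ is centered as in (12), and constants depend only on $h$. We first bound a multiplier.

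**Lemma 4.** *For $0<R\le1$ and $i=1,2$, let $\zeta_i(r)=Rr_i/(R^2+|r|^2)$. Then $\|\zeta_iV\|_{H^s}\le CM(R)\|V\|_{H^s}$.*

*Proof.* Write $\zeta=\zeta_i$. We have $|\zeta|\le1$, $|\nabla\zeta|\le C/(R+|r|)$ and $\|\nabla\zeta\|\le C$.

For $s<1$, split the following integral at $|r-r'|=|r|/2$ to get

$$\int\frac{|\zeta(r)-\zeta(r')|^2}{|r-r'|^{2+2s}}\,dr'\le C|r|^{-2s}.$$

The double-integral formula for the $H^s$ norm then gives $\|\zeta V\|_{H^s}^2\le C\|V\|_{H^s}^2+C\int|V|^2|r|^{-2s}$. The fractional Hardy inequality bounds the last term by $C\|V\|_{H^s}^2$.

For $s=1$, it suffices to bound $\|V\nabla\zeta\|$. Split $V=V_0+V_1$ into frequencies below and above $1/R$. By Cauchy–Schwarz, $\|V_0\|_\infty\le C\sqrt{\log(2/R)}\,\|V\|_{H^1}$. Also $\|V_1\|\le R\|\nabla V\|$. Pair these bounds with $\|\nabla\zeta\|\le C$ and $\|\nabla\zeta\|_\infty\le C/R$, respectively.

For $s>1$, estimate $\nabla(\zeta V)=\zeta\nabla V+V\nabla\zeta$ in $H^h$. The first case handles $\zeta\nabla V$. For the other term, use $H^s\cdot H^h\subset H^h$ [22] and the scaling bound $\|\nabla\zeta\|_{H^h}\le CR^{-h}$.

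In each case the result matches (8). ∎

**Step 1: $N\le Ck^2$.** By Poincaré's inequality,

$$\int_{|q|<1}|\hat j|^2\le C\int_{1<|q|<2}|\hat j|^2+C\int_{|q|<2}|\nabla\hat j|^2.$$

By (12), the last term is at most $C/\beta\le CS/k^2$. Thus $\nu(|q|<1)\le C\nu(|q|>1)+C/k^2$, and so $\nu(|q|>1)\ge c$. The first part of (13) now gives $N\le Ck^2$. Consequently

$$\rho\le C\varepsilon,\qquad |j|\le Ck\varepsilon.\tag{16}$$

**Step 2: localization.** Let $\theta=|r|^2/(R^2+|r|^2)$, with $\ell\le R\le1$. We have $\|A\|_{H^s}=C\beta\sqrt S$. Duality, (12) and Lemma 4 give

$$\int\theta\,A\cdot j=\frac1R\sum_{i=1}^2\int(r_ij)\cdot(\zeta_iA)\le\frac{CM(R)}{R}\sqrt{\beta S}\le\frac{CM(R)\sqrt N}{R}.$$

The signal power $S$, which we have not yet estimated, has cancelled. This is why the argument applies to every stable state.

Insert this bound into (11). Since $\theta\ge1/2$ for $|r|\ge R$, and $|\nabla^2\theta|\le C/R^2$,

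$$\int_{|r|>R}\varepsilon\le\frac{CM(R)}{kR}+\frac C{(kR)^2}\le C\Big(\frac\ell R\Big)^{1+\max(h,0)}.\tag{17}$$

The last inequality uses (8) and $k\ell=M(\ell)$. By (16), a disc of radius $C_1\ell$ carries half of the mass of $\rho$. Thus $\operatorname{rad}\psi\le C_1\ell$.

It follows that $\|\rho\|_\kappa^2\ge\frac14\kappa(2C_1\ell)\ge c\kappa(\ell)$. By (12),

$$b:=\beta\kappa(\ell)\le C.\tag{18}$$

**Step 3: $\sigma\le C/\ell$.** For $h<0$, this follows from $\sigma^2\le E\le Ck^2$.

Suppose $h\ge0$, so that $n:=k\ell\to\infty$. Write $a=a_\psi$ and $D:=\|\nabla a\|=\ell\sigma$. Define the rescaled current and energy density

$$J(r):=\frac{\ell^2}{k}\,j(\ell r)=\frac\xi k|a|^2+\frac{j(a)}n,\qquad \mu(r):=\ell^2\varepsilon(\ell r).$$

Then $\int j(a)=0$, and $|a|^2+|J|\le C\mu$ by (16). Since $|j|\le|\psi||\nabla\psi|$ and $E\le Ck^2$, the Hölder and Gagliardo–Nirenberg inequalities give

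$$\|J\|_{L^{3/2}}\le C\|a\|_{L^6}\le CD^{2/3}.\tag{19}$$

Let $\Omega(r)=1+\int_1^tu^{2h-1}du$, where $t$ is $|r|$ clipped to $[1,1/\ell]$. We have $\Omega(r-r')\le C\Omega(r)+C\Omega(r')$, and $\Omega\le Cn^2$ by (8). Choose $\delta\in(0,1)$ with $2h(1+\delta)<1+h$, which is possible because $h<1$. The tail bound (17) yields

$$\int\Omega^{1+\delta}\mu\le C,\qquad\text{and hence}\qquad\int\Omega^2\mu\le Cn^{2-2\delta}.\tag{20}$$

Define

$$W_\ell(r):=\frac{\kappa(\ell)-\kappa(\ell|r|)}{\ell^{2h}}=\int_1^{|r|}t^{2h-1}\vartheta(\ell t)\,dt,\qquad P:=W_\ell*J.$$

Then $|W_\ell(r)|\le C\Omega(r)+\log_+(1/|r|)$. The logarithmic term lies in $L^3$, so (19) and (20) imply

$$|P|\le C(\Omega+D^{2/3}).\tag{21}$$

Using (4), the definition of $A$ becomes

$$A(\ell r)=b\,\xi-\frac b{n\ell}P(r).\tag{22}$$

By (11), $N/2=\int A\cdot j=|\xi|^2+\int A\cdot(j-\xi\rho)$. Since $\sigma^2=E-|\xi|^2$,

$$\sigma^2=\tfrac12(E-k^2)+\int A\cdot(j-\xi\rho).$$

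Multiply by $\ell^2$ and substitute (13) and (22). This gives the exact identity

$$D^2=\frac b2\iint|r-r'|^{2h}\,\vartheta(\ell|r-r'|)\,J(r)\cdot J(r')-\frac bn\int P\cdot j(a).\tag{23}$$

The kernel of the double integral is at most $C\Omega(r-r')$. So the first term is bounded in absolute value, by (18) and (20). In particular,

$$\ell^2|E-k^2|\le C.\tag{24}$$

By Cauchy–Schwarz, (20) and (21), the absolute value of the second term is at most

$$\frac{CD}n\Big(\int|P|^2|a|^2\Big)^{1/2}\le Cn^{-\delta}D+Cn^{-1}D^{5/3}.\tag{25}$$

Hence $D^2\le C(1+D+D^{5/3})$, and $D\le C$.

**Step 4: lower bounds.** Apply the Gagliardo–Nirenberg inequality to $e^{-i\xi\cdot r}\psi$. The mass of $\rho$ in any disc of radius $R$ is at most $CR\|\psi\|_{L^4}^2\le CR\sigma$. Thus $\sigma\operatorname{rad}\psi\ge c$. Steps 2 and 3 now give $\sigma\ge c/\ell$ and $\operatorname{rad}\psi\ge c\ell$.

Finally, $E\ge ck^2$. For $h<0$ this follows from $E\ge\sigma^2$, and for $h\ge0$ from (24). ∎

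## C Proofs of Theorems 2 and 3

We keep the notation of Step 3.

**Theorem 2(a).** By (24) and $D\le C$,

$$\ell^2\big||\xi|^2-k^2\big|\le C.\tag{26}$$

Thus $|\xi|/k=1+O(n^{-2})$.

**Theorem 2(b).** Let $\bar P=\int P|a|^2$, which is bounded by (20) and (21). Average (22) against $|a|^2$ and use (11). This gives $(b-1)\xi=b\bar P/(n\ell)$. Hence

$$b=1+O(n^{-2}),\qquad \alpha(r):=\ell\big(A(\ell r)-\xi\big)=\frac bn\big(\bar P-P(r)\big).\tag{27}$$

The envelopes $a$ are bounded in $H^1$ and have uniformly small tails by (17). Along a subsequence, they converge weakly in $H^1$, and strongly in every $L^p$ with $2\le p<\infty$, to a function $a_\infty$ of norm 1. We may also assume that $\xi/k$ converges to a unit vector $e$. Then $J\to e|a_\infty|^2$ in $L^1\cap L^{3/2}$.

By dominated convergence, $W_\ell\to W$ in $L^3_{\rm loc}$. By (17), (20) and Hölder's inequality, $\limsup_k\int_{|r|>t}\Omega|J|\to0$ as $t\to\infty$. Fatou's lemma gives $\int W_+|a_\infty|^2<\infty$. Together these facts show that

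$$P\to eV\quad\text{locally uniformly},\qquad V:=W*|a_\infty|^2.$$

The function $V$ is continuous, tends to $+\infty$ at infinity, and is at most $C(1+W_+)$.

For $G\in H^1$, let $f(r)=\ell^{-1}e^{i\xi\cdot r}G(r/\ell)$. Direct substitution gives

$$\ell^2T(f)=\|\nabla G\|^2-2\int\alpha\cdot j(G)+\int U|G|^2,$$

where

$$U=\ell^2(k^2-|\xi|^2)+2b\,\frac\xi k\cdot(P-\bar P).$$

By (26) and (27), along a further subsequence $\alpha\to0$ and $U\to2V-\lambda$ locally uniformly, for some real $\lambda$.

For $G\in C_c^\infty$, we pass to the limit in $T(\psi,f)=0$ and $T(f)\ge0$. We find that $(-\nabla^2+2V)a_\infty=\lambda a_\infty$, and that $-\nabla^2+2V\ge\lambda$. Since $a_\infty$ belongs to the form domain, it is a ground state. A Schrödinger operator with a continuous potential tending to $+\infty$ has a simple, strictly positive ground state [21, Section XIII.12]. After a change of phase, $a_\infty$ is therefore a positive solution of (5).

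If $a_\infty$ were Gaussian, $\nabla^2a_\infty/a_\infty$ would grow quadratically. But this ratio equals $2V-\lambda=o(|r|^2)$, because $h<1$.

**Theorem 2(c).** The left side equals $\|j-\xi\rho\|_\kappa^2$. Since $\int j(a)=0$,

$$\|j-\xi\rho\|_\kappa^2=-\ell^{2h-2}\int j(a)\cdot\big(W_\ell*j(a)\big)\le C\ell^{2h-2}\Big(1+\int\Omega\,|j(a)|\Big)\le C\ell^{2h-2}n.$$

Here we used the boundedness of $j(a)$ in $L^1\cap L^{3/2}$, followed by Cauchy–Schwarz and (20). On the other hand, (18) gives

$$S=\frac N{2\beta}\ge ck^2\kappa(\ell)=c\,\ell^{2h-2}n^4.$$

Dividing proves the claim. ∎

**Theorem 3.** Let $h=0$, and take a subsequence as above. In (23), the second term tends to zero by (25). In the first term, $b\to1$, the kernel tends boundedly to 1, and $J\to e\,a_\infty^2$ in $L^1$. Hence $D^2\to1/2$.

Every sequence of stable fields with $k\to\infty$ has such a subsequence, so this convergence is uniform over stable fields. Since $n^2=\kappa(\ell)\sim\log k$,

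$$\frac{\sigma^2}{|\xi|^2}=\frac{D^2}{n^2}\,(1+o(1))=\frac{1+o(1)}{2\log k}.$$

For uniqueness we use a theorem of Cingolani and Weth [4], which builds on [3]. It states that the equation

$$-\nabla^2u+u+\tfrac1{2\pi}\big(\log|\cdot|*u^2\big)u=0\tag{28}$$

has, up to translation, exactly one positive solution $u\in H^1(\mathbb R^2)$ with $\int\log(1+|r|)\,u^2<\infty$, and that this solution is radially symmetric.

Choose $t>0$ with $t^2(2\log t-\lambda)=1$. By (5), the function $u(r)=\sqrt{4\pi}\,t^2a_\infty(tr)$ solves (28), and it lies in the stated class. The relation $\|u\|^2=4\pi t^2$ determines $t$. Hence $a_\infty$ is determined up to translation and is radially symmetric about its center. ∎

## D Proof of Lemma 1

Condition on $w$. Anti-symmetry of $B$ gives

$$\mathbb E[z\dot z]=0,\qquad \mathbb E[\bar z\dot z]=i\omega,\qquad \mathbb E[z\dot x]=B\varphi.$$

Write $y=(\bar z\dot z-z\bar{\dot z})/(2i)$. By Wick's formula,

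$$\mathbb E[yz\dot x]=\tfrac32\,\omega B\varphi+\tfrac1{2i}\Big(\mathbb E|z|^2\,\mathbb E[\dot z\dot x]-\mathbb E[z^2]\,\mathbb E[\bar{\dot z}\dot x]\Big).$$

The last term equals $\mathbb E[y'z'\dot x]$, because $z'$ is independent of $\dot x$ and has the law of $z$. So the first term of the bracket in (7) has conditional mean $\frac32\omega\,iB\varphi$.

Moreover, $\operatorname{Re}\big(\varphi^*\,i(yz-y'z')\dot x\big)=y^2-y'^2$, so $y^2-y'^2$ has conditional mean $\frac32\omega^2$. Averaging over $w$, the bracket has mean

$$\tfrac32\big(\mathbb E[\omega\,iB]\,\varphi-\mathbb E[\omega^2]\,\varphi\big).$$

The spherical gradient of $\mathbb E\,\omega^2=\mathbb E(\varphi^*iB\varphi)^2$ is the same expression with $3/2$ replaced by 4. ∎
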